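\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kon}{k_{\mathrm{on}}}
\newcommand{\koff}{k_{\mathrm{off}}}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\quota}{quota}

\title{Tight Bounds for Online Grain Mixing\\ at Bounded Protein Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wheat is poured into a few bins long before its price is known, and grain that has been mixed cannot be separated again. We ask how many bins are needed to keep a $1-\eps$ fraction of the revenue that could be earned if every harvested lot were stored on its own. For $N$ unit lots with $U$ possible protein readings, we give a deterministic online policy that may move grain between bins and uses $O(\log NU+\sqrt{\eps^{-1}\log N\log NU})$ of them. Its guarantee holds for every arrival order and for all price schedules at once, and each truck draws from at most two bins. For $\eps\le 1/700$ and $\min\{N,U\}\ge(\eps^{-1}\ln N)^2$, we prove that this number is optimal up to a constant factor whenever $\log U=O(\eps^{-1}\log N)$, even among randomized policies that see the whole harvest in advance. As $N$ grows, this is exactly the range of precision in which foresight saves only a constant factor. We also prove that moving grain between bins is unavoidable.
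\end{abstract}

\section{Introduction}
Grain elevators pay for wheat according to its protein content, and the price usually rises in steps. A farmer can therefore gain by blending rich grain with poor grain so that a truck just reaches the next step. \citet{noor21b} studied the complexity of choosing these blends when the contents of the bins are given and each truck is loaded from a pair of bins. Their work is motivated by a practical question: how can a farmer turn protein measurements into income?

By the time the trucks are loaded, however, most of the mixing has already taken place. Many lots come off the field, and they have been averaged into a few bins. This first mixing is done without knowing the rest of the harvest or the prices at the time of sale. No algorithm for loading the trucks can recover what it destroys. In this paper we include this stage in the problem. We compare the farmer with an ideal one who stores every lot separately and blends optimally once the prices are announced.

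Suppose that at most $N$ unit lots arrive and that the sensor has $U$ equally spaced readings. Write
\[
P=\ln N,\qquad L=\ln(NU),\qquad \kappa=\min\Bigl\{\sqrt{PL/\eps},\;P/\eps\Bigr\}.
\]
Our main result (Theorem~\ref{thm:online}) is a deterministic online policy with $O(L+\sqrt{PL/\eps})$ bins. From these bins, \emph{every} selling plan of the ideal farmer can be carried out with exactly the same protein contents and a $1-\eps$ fraction of the volumes. Two bins per truck suffice, with at most one additional truck per bin.

We then show that the policy cannot be improved. Assume $\eps\le1/700$ and $\kappa^2\le\min\{N,U\}$. A randomized policy that sees the whole harvest first needs $\Theta(\kappa)$ bins, even if it knows that there will be one uncapacitated elevator with one price step (Theorem~\ref{thm:offline}). In particular, when $U$ is at most polynomial in $N$, the number of bins needed is
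\[
\Theta\bigl(\log N/\sqrt{\eps}\,\bigr),
\]
with or without foresight. In this range the worst-case loss falls with the square of the number of bins. The online and offline numbers agree up to a constant as long as $\log U=O(\eps^{-1}\log N)$. For growing $N$, they separate as soon as this condition fails (Theorem~\ref{thm:precision}). Finally, our policy moves each portion of grain $O(\log U)$ times. Theorem~\ref{thm:moves} shows that $\Omega(\log\min\{N,U\}/\log k)$ moves per unit are necessary in the worst case with $k$ bins, for $2\le k\le\min\{N,U\}/58$.

The results concern revenue, the number of trucks and the amount of grain moved. We do not model mixing costs that depend on the locations of the bins, and we have not optimized the constants.

\section{Background}
For bins with given contents, \citet{noor21a} and \citet{noor22} searched for good blends with evolutionary algorithms, and \citet{noor21b} gave reductions from $3$-dimensional matching for capacitated elevators. The filling of the bins is known in agricultural economics as segregation. \citet{sivaraman02} and \citet{martin13} optimized it for a given protein distribution and price schedule, and \citet{miao11} studied the value of measuring protein. We know of no earlier worst-case analysis in which both the harvest and the prices are unknown.

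Our problem turns out to be governed by the function $C(c)=\sum_x(x-c)^+$, where $x$ runs over the protein contents of the lots. The link between averaging and such functions is classical \citep{strassen65}. The form we use corresponds to the extended convex order of \citet{bj16}, and we include a proof. Replacing groups of points by their means is also the basis of the one-dimensional coresets of \citet{hk07} and of the $t$-digest \citep{dunning19}.

The closest quantitative work is that of \citet{andoni20}, who approximated $C$, the one-dimensional hinge loss, in a data stream. For relative error $\eps$ they gave a randomized algorithm with $O(\eps^{-1}\log N\log^2U\,(\eps^{-1}+\log U))$ bits. For additive error they used about $\eps^{-1/2}$ words, by limiting both the width and the size of each group. We use the same second-order effect, but an additive guarantee is not enough for our problem. Relative error can also be obtained by integrating a relative-error quantile summary, such as the deterministic one of \citet{cormode06} with $O(\eps^{-1}\log U\log\eps N)$ words. Every such summary needs $\Omega(\eps^{-1}\log\eps N)$ words; see \citet{domes26} for the current bounds. As a by-product, we obtain a deterministic relative-error sketch for $C$ whose dependence on $\eps$ is $\eps^{-1/2}$, up to a logarithm (Corollary~\ref{cor:sketch}).

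Our policy pushes grain up a tree of intervals, as the $q$-digest of \citet{shrivastava04} and the summary of \citet{cormode06} do with counts. The new ingredients are the rule for how much a node may hold and the count of occupied nodes, both of which rest on a moment of order $1/2$. The nested recursion in Theorem~\ref{thm:precision} is modeled on the lower bound of \citet{cv20} for deterministic comparison-based quantile summaries. Our adversary does not observe the policy, and the policy may use random bits and arithmetic.

\section{Online Grain Mixing Problem}
\subsection{A Simple Example}
Three unit lots with $10\%$, $12\%$ and $14\%$ protein must be stored in two bins. The elevator will pay a premium for grain that reaches a threshold, which is either $13\%$ or $14\%$. Table~\ref{tab:example} lists the volume that can earn the premium. In the last row, for instance, the unit at $14\%$ can lift half a unit of the $11\%$ mixture to $13\%$. Each of the two ways of filling the bins is perfect for one threshold and loses for the other. Moreover, the farmer has to make such choices before seeing the remaining lots.

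\begin{table}[ht]
\centering
\caption{Volume that can earn the premium}
\label{tab:example}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Storage} & \textbf{Threshold 13\%} & \textbf{Threshold 14\%}\\ \hline
Every lot separately & $2$ & $1$\\ \hline
Bins $\{10\}$ and $\{12,14\}$ & $2$ & $0$\\ \hline
Bins $\{10,12\}$ and $\{14\}$ & $1.5$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Problem Definition}
Fix integers $N,U\ge3$ and a number $0<\eps<1$. The input has two parts:
\begin{itemize}
\item A \emph{harvest} is a sequence of at most $N$ lots. Each lot has volume one and a protein content in $\{0,\dots,U-1\}$.
\item A \emph{market} is a finite set of elevators. Each has a capacity, possibly infinite, and a bounded nonnegative function giving the price per unit for each real protein content. In a \emph{one-step market}, a single uncapacitated elevator pays $1$ at or above some threshold and $0$ below it.
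\end{itemize}
A \emph{stock} is a finite list of quantities of grain, each with a protein content. The separate lots of a harvest form a stock, and so do the contents of the bins. A \emph{plan} is a finite list of truck loads that are drawn from the stock and assigned to elevators, without exceeding any supply or elevator capacity. Each load is paid according to its own average protein content. We write $\Rev$ for the supremum of the revenue over all plans.

\begin{definition}[Policies]
A policy with $k$ bins may pour any amount from a lot or a bin into a bin, and it may discard grain. Bins have no volume limit, and the content of a bin is always perfectly mixed. An \emph{online} policy must dispose of each lot before it learns whether there is another one. An \emph{offline} policy has all lots at hand from the start. Both kinds know $N$, $U$ and $\eps$ and may be randomized. Neither knows the market.
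\end{definition}

\begin{definition}[Loss]
A policy \emph{loses at most $\eps$} if $\E[\Rev(\text{bins})]\ge(1-\eps)\Rev(\text{harvest})$ for every fixed harvest and market. The least numbers of bins with which this is possible online and offline are denoted by $\kon$ and $\koff$.
\end{definition}

Clearly $\koff\le\kon$. Our policies never discard grain. All our lower bounds hold even if the guarantee is required only for one-step markets.

\section{Bin Complexity Proofs}
\subsection{Measuring the Loss}
Let $x$ run over the lots received so far, and let the nonempty bins have volumes $m_j$ and protein contents $p_j$. For real $c$, define
\[
C(c)=\sum_x(x-c)^+,\qquad \bar C(c)=\sum_x(c-x)^+,\qquad G(c)=C(c)-\sum_jm_j(p_j-c)^+ .
\]
Thus $G(c)$ is the surplus of protein above $c$ that storage has destroyed.

\begin{lemma}\label{lem:gap}
The following hold for a policy with $k$ bins.
\begin{enumerate}
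\item[(i)] $G(c)\ge0$, and for an online policy $G(c)$ never decreases with time.
\item[(ii)] If the policy loses at most $\eps$ in all one-step markets, then $\E[G(c)]\le\eps C(c)$ for every harvest and every $c$.
\item[(iii)] Suppose that nothing has been discarded and that $G(c)\le\eps\min\{C(c),\bar C(c)\}$ for all $c$. Take any plan for the harvest with $m$ loads. Each load can be replaced by loads from the bins that have the same protein content, the same elevator and $1-\eps$ times its volume in total. This can be done with at most $m+k$ loads altogether, each drawn from at most two bins.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Regard a new lot as a temporary bin, which leaves $G$ unchanged. Dividing a bin does not change $\sum_jm_j(p_j-c)^+$. Merging and discarding cannot increase it, since $(p-c)^+$ is convex and nonnegative.

(ii) If $C(c)=0$, then $G(c)=0$. Otherwise, let $M$ be the number of lots above $c$, and put the price step at their mean $\theta=c+C(c)/M$. Blending these lots gives $\Rev(\text{harvest})\ge M$. The price at protein content $y$ is at most the nonnegative convex function $(y-c)^+/(\theta-c)$. Jensen's inequality therefore gives
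\[
\Rev(\text{bins})\le\frac{C(c)-G(c)}{\theta-c}=M\Bigl(1-\frac{G(c)}{C(c)}\Bigr),
\]
and the claim follows by taking expectations.

(iii) Total volume and total protein are conserved, so we also have $G(c)=\bar C(c)-\sum_jm_j(c-p_j)^+$. Let $\varphi$ be a nonnegative convex function with finitely many linear pieces. Expanding it around a minimizer writes it as a nonnegative combination of the constant $1$ and functions $(y-c)^+$ and $(c-y)^+$. Hence
\begin{equation}\label{eq:convex}
\sum_jm_j\varphi(p_j)\ge(1-\eps)\sum_x\varphi(x).
\end{equation}
Let load $t$ of the plan have volume $v_t>0$ and protein content $y_t$. We look for $z_{tj}\ge0$ with
\[
\sum_jz_{tj}=(1-\eps)v_t,\qquad \sum_jz_{tj}p_j=(1-\eps)v_ty_t,\qquad \sum_tz_{tj}\le m_j .
\]
If there is no solution, Farkas' lemma gives numbers $\pi_j\ge0$ and affine functions $f_t$ such that $f_t(p_j)\le\pi_j$ for all $t,j$ and $\sum_jm_j\pi_j<(1-\eps)\sum_tv_tf_t(y_t)$. For $\varphi=\max\{0,f_1,\dots,f_m\}$ we obtain
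\[
\sum_jm_j\varphi(p_j)\le\sum_jm_j\pi_j<(1-\eps)\sum_tv_t\varphi(y_t)\le(1-\eps)\sum_x\varphi(x).
\]
The last step uses Jensen's inequality and $\varphi\ge0$. This contradicts \eqref{eq:convex}, so a solution exists.

The probability vectors on the bins with mean protein content $y_t$ form a polytope whose vertices have at most two nonzero entries. Introduce a variable for the volume of load $t$ that is blended according to each such vertex. We have shown that the resulting system of $m$ volume equations and at most $k$ supply inequalities has a nonnegative solution. A basic solution has at most $m+k$ positive variables.
\end{proof}

No new load in (iii) is larger than the load it replaces, so it fits in a truck of the same size. If the prices are nondecreasing step functions, a best plan for the bins can be found by linear programming, since reaching a given step is a linear constraint.

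\subsection{The Online Policy}
\begin{theorem}\label{thm:online}
For every integer $B$ with $2\le B\le U$, there is a deterministic online policy with
\[
k=O\Bigl(B\bigl(L+\sqrt{PL/\eps}\,\bigr)\Bigr)
\]
bins for which the conclusion of Lemma~\ref{lem:gap}(iii) holds after every arrival. It moves each portion of grain between bins at most $\lceil\log_BU\rceil$ times. In particular, $\kon=O(L+\sqrt{PL/\eps})$.
\end{theorem}

\begin{proof}
Let $\rho$ be the largest power of $1/2$ that is at most $\min\{1/2,\sqrt{\eps L/P}\}$, and let $\gamma=\eps/(7\rho)$. Put $H=\lceil\log_BU\rceil$, so that $B^H\le U^2$. Form the complete $B$-ary tree of intervals whose root is $\{0,\dots,B^H-1\}$ and whose leaves are single values. A node $J$ has lowest value $a_J$, highest value $z_J$ and width $w_J=z_J-a_J+1$.

Node $J$ holds an integer volume $m_J$, all of which comes from lots with protein content in $J$. It occupies a bin only while $m_J>0$. For an internal node $J$, define from the current volumes
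\[
A^+(J)=\sum_{I:\,a_I\ge a_J}m_I\Bigl\lfloor\sqrt{\rho\,(a_I-a_J)/w_J}\Bigr\rfloor,\qquad
A^-(J)=\sum_{I:\,z_I\le z_J}m_I\Bigl\lfloor\sqrt{\rho\,(z_J-z_I)/w_J}\Bigr\rfloor,
\]
and let $\quota(J)=\lfloor\gamma\min\{A^+(J),A^-(J)\}\rfloor$. The idea is that a lot at distance $d$ above $c$ can pay for an error of $\eps d$ at $c$. It divides this allowance among the nodes around $c$ of width up to about $\rho d$, in proportion to the square roots of their widths.

When a lot arrives, the policy does the following:
\begin{enumerate}
\item Pour the lot into the leaf of its protein content.
\item Visit the internal nodes in order of decreasing width. At node $J$, while $m_J<\quota(J)$ and some proper descendant of $J$ is nonempty, move one unit from such a descendant to $J$.
\end{enumerate}
Grain only moves toward the root, so each portion moves at most $H$ times. Only ancestors of nonempty nodes need to be visited, so the policy runs in polynomial time.

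\medskip\noindent\textbf{Loss:}
Whenever $m_J$ is increased, its new value is at most $\gamma A^+(J)$. All grain in a node $I$ comes from lots $x\ge a_I$. Hence
\begin{equation}\label{eq:inv}
m_J\le\gamma\sum_{x\ge a_J}\Bigl\lfloor\sqrt{\rho\,(x-a_J)/w_J}\Bigr\rfloor .
\end{equation}
The right side never decreases, so \eqref{eq:inv} holds at all times for every internal node.

Fix $c$. A node contributes nothing to $G(c)$ unless $a_J<c<z_J$, and in that case it contributes at most $m_Jw_J$. There is at most one such node of each width. Suppose that a lot $x$ has a nonzero term in \eqref{eq:inv} for such a node. Then $x-a_J\ge w_J/\rho\ge2w_J$, so $d=x-c$ is positive and $x-a_J\le2d$. It follows that $w_J\le2\rho d$. The total contribution of $x$ to the resulting bound on $\sum m_Jw_J$ is therefore at most
\[
\gamma\sum_{w\le2\rho d}\sqrt{2\rho d\,w}\;\le\;\frac{2\gamma\rho d}{1-2^{-1/2}}\;\le\;7\gamma\rho d=\eps d,
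\]
where $w$ runs over powers of $B$. Summing over the lots gives $G(c)\le\eps C(c)$. The mirror argument with $A^-$ gives $G(c)\le\eps\bar C(c)$. So Lemma~\ref{lem:gap}(iii) applies.

\medskip\noindent\textbf{Number of bins:}
Consider the state at the end of step 2. Call a node \emph{active} if it has a nonempty proper descendant. Every active node satisfies $m_J\ge\quota(J)$. Indeed, this was true when the visit to $J$ ended. Later visits do not change $m_J$, and moving grain to an ancestor cannot increase any value of $A^+$ or $A^-$.

Each nonempty node other than the root has an active parent $J$. By symmetry, it suffices to count those whose parent satisfies $m_J\ge\lfloor\gamma A^+(J)\rfloor$. For real $y$, put
\[
M(y)=\sum_{I:\,a_I\ge y}m_I,\qquad S(y)=\sum_{I:\,a_I\ge y}m_I\sqrt{a_I-y}.
\]
Then $A^+(J)\ge\sqrt{\rho/w_J}\,S(a_J)-M(a_J)$. The active parent $J$ falls in one of three cases.

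\smallskip
\underline{Case 1}: $M(a_J)<1/\gamma$.

\noindent
Every child $I$ of $J$ has $M(a_I)<1/\gamma$. The nodes with this property hold less than $1/\gamma$ units in total, as is seen from the one with the smallest $a_I$. Volumes are integers, so fewer than $1/\gamma$ of them are nonempty.

\smallskip
\underline{Case 2}: $M(a_J)\ge1/\gamma$ and $S(a_J)\ge2M(a_J)\sqrt{w_J/\rho}$.

\noindent
Here $A^+(J)\ge M(a_J)$, so $m_J\ge\gamma M(a_J)/2$. List all stored units in decreasing order of the lowest value of their node. The $i$th unit lies in a node $I$ with $M(a_I)\ge i$, so
\[
\sum_{I:\,m_I>0}\frac{m_I}{M(a_I)}\le\sum_{i=1}^N\frac1i\le1+P .
\]
There are thus at most $2(1+P)/\gamma$ parents in this case.

\smallskip
\underline{Case 3}: $S(a_J)<2M(a_J)\sqrt{w_J/\rho}$.

\noindent
Let $a^*$ be the largest $a_I$ of a nonempty node. Assign to $J$ the real interval $Y_J=[a_J-w_J,\,a_J-w_J/2)$. Since $J$ is active and $w_J\ge2$, this interval lies in $Y=[-B^H,a^*-1]$. On $Y$ we have $1\le S\le\sqrt2\,NU$.

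For $y\in Y_J$, subadditivity of the square root gives $S(y)\le S(a_J)+M(y)\sqrt{w_J}$. Since $M(y)\ge M(a_J)$, we get $S(y)<3M(y)\sqrt{w_J/\rho}$, that is,
\[
\frac1{w_J}<\frac9\rho\cdot\frac{M(y)^2}{S(y)^2}.
\]
The intervals $Y_J$ of nodes of equal width are disjoint, and distinct widths differ by a factor of at least two. So the number of parents in this case is
\[
\sum_J\int_{Y_J}\frac{2}{w_J}\,dy\;\le\;\frac{36}{\rho}\int_Y\frac{M(y)^2}{S(y)^2}\,dy .
\]
Except at finitely many points, the Cauchy--Schwarz inequality gives
\[
M(y)^2\le S(y)\sum_{I:\,a_I>y}\frac{m_I}{\sqrt{a_I-y}}=-2S(y)S'(y).
\]
The last integrand is therefore at most $-2(\ln S)'$. Hence there are at most $72\ln(\sqrt2\,NU)/\rho$ parents in this case.

\smallskip
Each parent has $B$ children. The number of nonempty nodes at the end of step 2 is thus at most some $K=O(B(P/\gamma+L/\rho))$. During step 2, a nonempty node either was nonempty after step 1, or has received grain that it keeps until the step ends. So $2K+1$ bins suffice at all times. Finally, $P/\gamma\le7\sqrt{PL/\eps}$ and $L/\rho\le4L+2\sqrt{PL/\eps}$.
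\end{proof}

The policy needs no record of past lots. This has the following consequence for data streams.

\begin{corollary}\label{cor:sketch}
For streams of at most $N$ points in $\{0,\dots,U-1\}$, a deterministic one-pass algorithm with $O((L+\sqrt{PL/\eps})\log(NU/\eps))$ bits can report, for every $c$, a value between $(1-2\eps)C(c)$ and $C(c)$.
\end{corollary}

\begin{proof}
We may round $\eps$ down to a power of $1/2$. Simulate the policy with $B=2$. Its decisions depend only on the nonempty nodes and their integer volumes. Store the protein content of each bin, rounded down after every move to a multiple of $\eta=\eps/(N^2H)$. There are at most $NH$ unit moves, and each adds at most $\eta$ to the largest rounding error. The computed value of $\sum_jm_j(p_j-c)^+$ is thus nonnegative and lies between $(1-\eps)C(c)-\eps$ and $C(c)$. This suffices for integer $c$, because $C(c)$ is then an integer. Between consecutive integers $C$ is linear, and we interpolate.
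\end{proof}

\subsection{Policies that Know the Harvest}
\begin{theorem}\label{thm:offline}
If $\eps\le1/700$ and $\kappa^2\le\min\{N,U\}$, then $\koff=\Theta(\kappa)$.
\end{theorem}

\begin{proof}
\textbf{Upper bound:}
If $L\le P/\eps$, then $L\le\sqrt{PL/\eps}=\kappa$ and Theorem~\ref{thm:online} applies. It remains to show that $O(P/\eps)$ bins always suffice.

Sort the lots and cut the list in the middle. Work through each half from its outer end. When $i$ lots of the half have been stored, put the next $\max\{1,\lfloor\eps i\rfloor\}$ lots in a new bin, stopping at the middle. This uses $O(P/\eps)$ bins. For a given $c$, at most one bin has lots strictly on both sides of $c$, and only that bin contributes to $G(c)$. If it holds $m$ lots, then at least $m/\eps$ lots lie on each side of it in the list. With $z$ its highest protein content, $G(c)\le m(z-c)\le\eps C(c)$. Symmetrically $G(c)\le\eps\bar C(c)$, and Lemma~\ref{lem:gap}(iii) applies.

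\medskip\noindent\textbf{Lower bound:}
Suppose that a policy with $k<\kappa/768$ bins loses at most $\eps$. For $j=1,\dots,2k$, put
\[
v_j=\lceil e^{\sigma j}\rceil,\quad \delta_j=\lceil e^{\tau j}\rceil,\qquad\text{where}\quad
\sigma=\min\Bigl\{1,\frac{\ln N}{4k}\Bigr\},\quad \tau=\min\Bigl\{1,\frac{\ln U}{4k}\Bigr\}.
\]
Lay intervals of lengths $2\delta_1,2\delta_2,\dots$ end to end, going down from $U-1$. The harvest has $v_j$ lots at the midpoint $y_j$ of the $j$th interval. This is a valid harvest, since $\sum v_j\le4k\sqrt N\le N$ and $\sum2\delta_j\le8k\sqrt U\le U-1$.

For some $j$, with probability at least $1/2$ no bin has its protein content in $(y_j-\delta_j,y_j+\delta_j)$. In that event the bin term of $G$ is affine on the closure of this interval. Hence
\[
G(y_j-\delta_j)+G(y_j+\delta_j)=2G(y_j)+v_j\delta_j\ge v_j\delta_j .
\]
On the other hand, we have $1-e^{-s}\ge s/2$ on $[0,1]$ and $1-e^{-s}\ge s/3$ on $[0,2]$, so
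\[
C(y_j\pm\delta_j)\le2\sum_{l\le j}\delta_l\sum_{i\le l}v_i\le\frac{16}{\sigma}\sum_{l\le j}e^{(\sigma+\tau)l}\le\frac{48\,v_j\delta_j}{\sigma(\sigma+\tau)} .
\]
Parts (i) and (ii) of Lemma~\ref{lem:gap} now give $\eps\ge\sigma(\sigma+\tau)/192$. This excludes $\sigma=1$, so $\sigma=P/(4k)$. Also $\sigma+\tau\ge\min\{1,L/(4k)\}$. Therefore
\[
\eps\ge\min\Bigl\{\frac{P}{768k},\frac{PL}{3072k^2}\Bigr\},
\]
which contradicts $k<\kappa/768$.
\end{proof}

\subsection{Where Foresight Begins to Matter}
The offline number stops growing with $U$ once $L$ exceeds $P/\eps$. The online number does not. Let $\lambda=\eps\ln U/\ln N$.

\begin{theorem}\label{thm:precision}
If $\eps\le1/700$, $N\ge\eps^{-2}$ and $\lambda\ge2^{32}$, then
\[
\kon=\Omega\Bigl(\frac{P}{\eps}\,\min\{P,\ \log\log\lambda\}\Bigr).
\]
\end{theorem}

\begin{proof}
Put
\[
R=\Bigl\lfloor\frac1{700\eps}\Bigr\rfloor,\quad Q=\Bigl\lfloor\frac{\log_2N}{4}\Bigr\rfloor,\quad n=RQ,\quad
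h=\min\{Q,\lfloor\log_2\log_2\lambda\rfloor-3\},\quad W=3^{3\cdot2^h}.
\]
Then $h\ge2$ and $W\le\lambda$. Suppose that an online policy with $k\le nh/4$ bins loses at most $\eps$. We derive a contradiction from a random harvest that is drawn independently of the policy.

\medskip\noindent\textbf{The harvest:}
A protein content $p<U-1$ has \emph{depth} $U-1-p$, and its \emph{scale} is the base-two logarithm of its depth. A \emph{batch} consists of $u$ lots at the same integer scale. A \emph{block} of level $\ell$ takes a closed interval $I$ of scales, sends $2^\ell$ batches, and returns a closed subinterval of $I$.

A block of level $0$ on $I=[s,s+3q]$ sends a batch at scale $s+q$ and returns $[s+2q,s+3q]$. A block of level $\ell\ge1$ does the following, with thirds listed in increasing order:
\begin{enumerate}
\item Cut $I$ into thirds $A_1,I',A_4$. Run a block of level $\ell-1$ on $I'$, and let $O'$ be its result.
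\item Cut $O'$ into thirds $A_2,I'',A_3$. Run a block of level $\ell-1$ on $I''$, and let $O''$ be its result.
\item With probability $1-1/h$, return $O''$. Otherwise return one of $A_1,\dots,A_4$, chosen uniformly.
\end{enumerate}
We call steps 1 and 2 the two \emph{halves} of the block. By induction, all batches lie in the interior of $I$ and outside the returned interval. Also by induction, the length shrinks by a power of three whose exponent is at most $3\cdot2^\ell-2$. If we start at level $h$ on an integer interval of length $W$, all endpoints are therefore integers.

Run $n$ independent blocks of level $h$. Copy $t$ uses the interval $[(t-1)W,tW]$ and the batch size $u_t=2^{\lceil t/R\rceil}$. The copies proceed in $2^h$ \emph{rounds}, and in each round every copy sends its next batch. We have
\begin{equation}\label{eq:mass}
u_1+\dots+u_t\le2Ru_t .
\end{equation}
The harvest thus has at most $2R\,2^{h+Q}\le2R\sqrt N\le N$ lots. Its scales are at most $nW\le(\log_2U)/2800$, so its protein contents are valid.

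\medskip\noindent\textbf{Exposed blocks:}
The \emph{zone} of a block of level at least one is the interior of $I$ with $I''$ removed. The block is \emph{exposed} if, after some round of its second half, no nonempty bin has its scale in the zone.

Consider the blocks whose second half contains a given round. Their zones are disjoint. Indeed, different copies use intervals with disjoint interiors, and within a copy each lower block lies inside the interval $I''$ of each higher one. So at most $k$ of these zones contain a bin after that round. There are $nh2^{h-1}$ pairs of a block and a round in its second half, and a block of level $\ell$ belongs to $2^{\ell-1}$ of them. Hence
\[
\sum_{\text{exposed blocks}}2^{\ell-1}\ge nh2^{h-1}-k2^h\ge nh2^{h-2}.
\]
We can therefore fix a copy $t$, with batch size $u=u_t$, for which
\begin{equation}\label{eq:exposed}
\sum_{\text{blocks of copy }t,\ \ell\ge1}2^{\ell-1}\Pr[\text{the block is exposed}]\ge h2^{h-2}.
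\end{equation}

\medskip\noindent\textbf{The cost of exposure:}
For a block of this copy, let $\Delta(D)$ be the increase of $G(U-1-D)$ over the rounds of the block. We claim the following: \emph{if a block of level $\ell$ is exposed, then for some $i\le4$ we have $\Delta(D)\ge2^{\ell-4}uD$ at all depths $D$ with scale in $A_i$.}

Take a round that witnesses the exposure. Let $g(D)$ be the increase of $G(U-1-D)$ from the start of the block to the end of that round. By Lemma~\ref{lem:gap}(i), $0\le g\le\Delta$.

Each batch of the first half lies strictly between $A_1$ and $A_2$, or strictly between $A_3$ and $A_4$. Choose one of these two pairs, say $(A,A')$, such that the first-half batches between them have total volume $m\ge2^{\ell-2}u$. Let $d_1$ and $d_2$ be the least and greatest depths of these batches. Since scales and endpoints are integers, the depths in $A$ are at most $d_1/2$, and those in $A'$ are at least $2d_2$.

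The open interval from the start of $A$ to the end of $A'$ lies in the zone. So the term of $g$ that comes from the current bins is affine on the corresponding closed interval of depths. The other terms, which come from the new lots and from the bins at the start of the block, are convex. Thus $g$ is convex there, and its right slope at $d_2$ exceeds its left slope at $d_1$ by at least $m$. If the left slope at $d_1$ is at most $-m/2$, then $g(D)\ge(m/2)(d_1-D)\ge mD/2$ on $A$. Otherwise the right slope at $d_2$ is at least $m/2$, and $g(D)\ge(m/2)(D-d_2)\ge mD/4$ on $A'$. This proves the claim.

\medskip\noindent\textbf{Adding the costs:}
For each block, let $X\ge0$ be the minimum of $\Delta(D)/D$ over the depths whose scale lies in the returned interval. Let $X'$ and $X''$ be the corresponding values for its halves. If step 3 returns $O''$, then $X\ge X'+X''$, because $O''\subseteq O'$. The policy is online, so the choice in step 3 is independent of both halves and of all that the policy does until the block ends. By the claim,
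\[
\E[X]\ge\Bigl(1-\frac1h\Bigr)\bigl(\E[X']+\E[X'']\bigr)+\frac{2^{\ell-4}u}{4h}\Pr[\text{the block is exposed}].
\]
We unroll this inequality, using $(1-1/h)^{h-1}\ge1/e$ and \eqref{eq:exposed}. For the block of level $h$ we obtain
\[
\E[X]\ge\frac1e\cdot\frac{u}{32h}\cdot h2^{h-2}=\frac{2^hu}{128e}.
\]

Now let $D$ be the least depth in the interval returned by this block, and let $c=U-1-D$. Only copies $1,\dots,t$ have lots above $c$, so \eqref{eq:mass} gives $C(c)\le2^{h+1}RuD$. Once the random choices of the construction are fixed, both the harvest and $c$ are fixed, and Lemma~\ref{lem:gap}(ii) applies. Therefore
\[
\E[X]\le\E[G(c)/D]\le2^{h+1}\eps Ru\le\frac{2^hu}{350}.
\]
Since $128e<350$, this is a contradiction. Hence $\kon>RQh/4$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\eps\le1/700$ and $\kappa^2\le\min\{N,U\}$.
\begin{enumerate}
\item If $\lambda=O(1)$, then $\kon$ and $\koff$ are both $\Theta(\sqrt{PL/\eps})$. For $U\le N^{O(1)}$, this is $\Theta(\log N/\sqrt\eps)$.
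\item If $\lambda\to\infty$ and $N\to\infty$, then $\kon/\koff\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $L=(\eps+\lambda)P/\eps$. If $\lambda=O(1)$, then $L=O(\sqrt{PL/\eps})$ and $\kappa=\Theta(\sqrt{PL/\eps})$, so Theorems~\ref{thm:online} and~\ref{thm:offline} match. If $\lambda\ge1$, then $\kappa=P/\eps$, and so $N\ge\eps^{-2}$. The second statement then follows from Theorems~\ref{thm:offline} and~\ref{thm:precision}.
\end{proof}

\subsection{Moving Grain is Necessary}
Our last bound has the same form as the trade-off between the number of components and the rebuilding work in the data structures of \citet{bs80}.

\begin{theorem}\label{thm:moves}
Let $n=\min\{N,U\}$ and $\eps\le1/24$, and consider an online policy with $k$ bins that loses at most $\eps$. On the harvest $0,1,\dots,n-1$, the expected total volume that it takes out of bins before the sale is at least
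\[
\frac n4\Bigl\lfloor\frac{\ln(n/2)}{\ln(29k)}\Bigr\rfloor .
\]
\end{theorem}

\begin{proof}
The \emph{age} of a portion of grain is the number of lots that have arrived after it. In this harvest, age is also the distance of its lot below the highest protein content so far. Fix an integer $s\ge1$ with $29ks\le n/2$. Call a bin \emph{young} if the mean age of its content is less than $3s$. A volume $V$ of grain has mean age at least $(V-1)/2$, so a young bin holds at most $7s$ units.

After any given lot has been handled, let $c$ lie $3s$ below the highest protein content. Then $C(c)\le6s^2$. Only young bins have protein content above $c$. So $G(c)$ is at least $s$ times the volume of grain of age less than $2s$ that is not in a young bin. The harvest could end at this point, so by Lemma~\ref{lem:gap}(ii) this volume has expectation at most $6\eps s\le s/4$.

Divide the lots into consecutive groups of $s$. The \emph{checkpoint} of a group is the end of the step in which its ages are $s,\dots,2s-1$. Divide the groups into consecutive windows of $28k$ groups, each with $T=28ks$ lots. Consider a window whose last checkpoint occurs within the harvest. In expectation, at least $3T/4$ of its grain is in a young bin at its own checkpoint.

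Now consider the part of this grain that stays in that bin until the last checkpoint of the window. For a given bin, all such grain is present at the last of the window's checkpoints at which the bin is young. So this part has volume at most $7ks=T/4$. Hence an expected volume of at least $T/2$ leaves a bin at an age strictly between $s$ and $29ks$.

These windows contain at least $n-s-T\ge n/2$ lots. The expected volume that leaves a bin in this range of ages is therefore at least $n/4$. The ranges for $s=1,29k,(29k)^2,\dots$ are disjoint, and summing over them proves the theorem.
\end{proof}

If $B\ge L+\sqrt{PL/\eps}$ in Theorem~\ref{thm:online}, then $\log k=O(\log B)$. For $\eps\le1/24$ and $58k\le U\le N$, the $\lceil\log_BU\rceil$ moves per unit of that policy are then optimal up to a constant factor.

\section{Conclusion}
We studied grain mixing from the moment of harvest, when neither the remaining crop nor the prices are known. A simple deterministic policy, which moves grain between bins, preserves every selling plan up to a factor $1-\eps$ in volume. Under the assumptions of Corollary~\ref{cor:main}, and for $\log U=O(\eps^{-1}\log N)$, it uses the least possible number of bins up to a constant factor. Neither randomization nor advance knowledge of the harvest gives more than that. At higher precision foresight does help, and we have not determined the exact order of $\kon$ there. It also remains open how to include mixing costs that depend on where the bins stand.

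\end{document}
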